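\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Tc}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\title[Time Lower Bounds for Well-Conditioned Frames]
{Conditional Time Lower Bounds for Phase Retrieval with Frames of Bounded Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the cost of reconstructing a vector in $\C^n$ from the magnitudes of its frame
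coefficients when the lifted measurement map has a dimension-free condition number on matrices
of a fixed rank. First we allow worst-case noise, so small that the global Lipschitz bound
guarantees relative error $O(\eps)$. For every fixed small $\eps>0$, reaching relative error $1/2$ is
NP-hard under randomized Turing reductions, even for $O(n)$ frame vectors with $\ell^1$ condition
number $O(\eps^{-3})$. Under the randomized exponential time hypothesis the task cannot be done in
time $2^{n^{1-\delta}}$ for any $\delta>0$, whereas time $2^{O(n\log n)}$ suffices. Next we consider
exact data. Under the same hypothesis, for frames with Euclidean condition number at most a large
constant $\kappa$ on matrices of rank three, the degree of any polynomial running time is at least
$c\kappa^{1/6}$. A computational obstruction to approaching the Cram\'er--Rao bound follows.
\end{abstract}

\maketitle

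{\bf AMS (MOS) Subject Classification Numbers}: 15A29, 42C15, 68Q17, 90C26

\medskip
{\bf Key words:} Frame, phase retrieval, condition number, NP-hardness, exponential time hypothesis

\section{Introduction}

This paper asks whether a vector that is stably determined by the magnitudes of its frame
coefficients can also be computed from them in reasonable time.

In \cite{Bal}, Balan proved that an injective intensity map
$x\mapsto(|\ip{x}{f_j}|^2)_{1\le j\le m}$ on $\C^n$ is bi-Lipschitz as a function of $xx^*$.
He proposed an iterative regularized least-square (IRLS) algorithm and bounded its error under two
hypotheses. The first, Assumption A, is a stability property of the frame on matrices of rank three.
The second is that the optimization finds a point whose cost does not exceed that of the true signal.
His simulations with random frames suggested that the iterates follow the global minimum.
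One may therefore hope to remove the second hypothesis for all well-conditioned frames, if necessary
by changing the algorithm. We show that, under standard complexity assumptions, no polynomial-time
algorithm achieves this.

There is no analytic obstruction. Balan and Zou \cite{BZ} showed that the intensity map has a left
inverse on all of $\R^m$ whose Lipschitz constant is optimal up to a universal factor. For Gaussian
frames of sufficiently large constant redundancy, PhaseLift is stable and runs in polynomial time
\cite{CL}. Condition numbers of general frames are studied in \cite{XXX,PHH}.

Phase retrieval without a stability promise has long been known to be hard \cite{SC}.
The closest published result we know is due to Fickus, Mixon, Nelson and Wang \cite{FMNW}. They proved
NP-hardness for full spark frames of $n+1$ vectors in $\R^n$. For $n\ge3$ these frames are not
injective, so their condition number is infinite. Guruswami, Ren and Tang \cite{GRT}, building on Khot
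and Saket \cite{KS}, used moment matrices to prove hardness of finding a low-rank matrix in a subspace
over a finite field. Lin, Mirrokni and Woodruff \cite{LMW} obtained a conditional barrier, in terms of
the condition number, for sparse least squares. Here the measurements have rank one, they determine
every complex signal, and their condition number is bounded independently of the dimension.

We prove two lower bounds. The first concerns bounded redundancy and worst-case noise. It gives
NP-hardness at a constant condition number and, under the exponential time hypothesis, shows that
exhaustive search is nearly optimal. The second concerns exact data and the Euclidean Lipschitz
constants of \cite{Bal}. Under the same hypothesis, the exponent of the running time must grow as a power
of the condition number. Both are worst-case statements over frames. They do not apply to the
Gaussian frames used in the simulations of \cite{Bal}.

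Section \ref{sec2} fixes notation and lists the results we use. Section \ref{sec3} states the theorems
and proves two lemmas common to both. Sections \ref{sec4} and \ref{sec5} treat noisy and exact data,
respectively. Section \ref{sec6} contains conclusions.

\section{Background}\label{sec2}

\subsection{Problem Definition and Notations}

For a frame $\{f_1,\dots,f_m\}$ of $\C^n$ and a Hermitian matrix $X$ put
\[
\alpha(x)=(|\ip{x}{f_j}|^2)_{j\le m},\qquad \Ac(X)=(\ip{Xf_j}{f_j})_{j\le m},
\]
so that $\alpha(x)=\Ac(xx^*)$. We write $\norm{X}_1$ and $\norm{X}_2$ for the nuclear and Frobenius
norms, $\norm{x}$ for the Euclidean norm of a signal, and $|y|_p$ for the $\ell^p$ norm of other
vectors. Real and imaginary parts of matrices are taken entrywise.
Let $\dist(x,z)=\min_\varphi\norm{x-e^{i\varphi}z}$. When the phase of $z$ is chosen so that
$\ip{x}{z}\ge0$, Lemma 3.9 of \cite{Bal} gives
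\begin{equation}\label{eq:dist}
\norm{xx^*-zz^*}_1=\norm{x-z}\,\norm{x+z}\ge\dist(x,z)\,\norm{x}.
\end{equation}

For $p\in\{1,2\}$ and $r\ge2$ define
\[
L_{r,p}=\min_{\substack{X=X^*,\ \norm{X}_1=1\\ \operatorname{rank}X\le r}}|\Ac(X)|_p,\qquad
U_p=\max_{\norm{z}=1}|\alpha(z)|_p,\qquad
\kappa_{r,p}=\frac{U_p}{L_{r,p}}.
\]
The spectral theorem gives $|\Ac(X)|_p\le U_p\norm{X}_1$ for every Hermitian $X$. The number $U_1$ is
the upper frame bound.

The two values of $p$ suit different redundancies. We have $\norm{f_j}^4\le U_2^2$, and the mean of
$|\alpha(z)|_2^2$ over the unit sphere is $\frac{2}{n(n+1)}\sum_j\norm{f_j}^4$. Hence
$\kappa_{r,2}^2\ge n(n+1)/(2m)$, and a bounded Euclidean condition number requires $m$ to be at least
of order $n^2$. In contrast, $\kappa_{r,1}$ can be bounded with $m=O(n)$; see Lemma \ref{l:random}.

Algorithms are randomized Turing machines, and frames have rational real and imaginary parts.
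An algorithm solves a problem if it succeeds with probability at least $2/3$ on each input that
satisfies the stated promises. It need not verify the promises. On other inputs we stop it when its
time bound expires.

\subsection{Existing Results}

Theorem 4.1 of \cite{Bal} identifies the optimal constants in
\[
A_0\norm{xx^*-zz^*}_1\le|\alpha(x)-\alpha(z)|_2\le B_0\norm{xx^*-zz^*}_1 .
\]
Assumption A is equivalent to $|\Ac(X)|_2^2\ge A_3\norm{X}_1^2$, with $A_3>0$, for all Hermitian $X$
with at most two positive eigenvalues and at most one negative eigenvalue \cite[Lemma 5.5]{Bal}.
For $r\ge3$ the optimal constants satisfy
\begin{equation}\label{eq:compare}
L_{r,2}\le\sqrt{A_3}\le A_0,\qquad B_0=U_2 .
\end{equation}
Let $y=\alpha(x)+\nu$, and let $J(u,v,\lambda,\mu)$ be the regularized criterion of IRLS.
By \cite[Theorem 5.6]{Bal}, the inequality $J(u,v,\lambda,\mu)\le J(x,x,\lambda,\mu)$ implies
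\begin{equation}\label{eq:balan}
\Big\|\tfrac12(uv^*+vu^*)-xx^*\Big\|_1\le\frac{4\lambda}{A_3}+\frac{2|\nu|_2}{\sqrt{A_3}} .
\end{equation}
Suppose that $\nu$ is white Gaussian noise of variance $\sigma^2$, and that the phase is fixed by a
known unit vector $z_0$ with $\ip{x}{z_0}>0$. By \cite[Lemma 4.2]{Bal}, the Cram\'er--Rao lower bound
for the mean square error satisfies
\begin{equation}\label{eq:crlb}
\mathrm{CRLB}\le\frac{(2n-1)\sigma^2}{4A_0^2\,\ip{x}{z_0}^2}.
\end{equation}

The \emph{randomized exponential time hypothesis} (rETH) asserts that, for some $s>0$, no randomized
algorithm decides 3SAT on $v$ variables in time $O(2^{sv})$. The isolation lemma of \cite{CIKP} and the
sparsification lemma of \cite{IPZ} have the following consequence.

\begin{thm}[\cite{CIKP,IPZ}]\label{t:unique}
Under rETH there is $s_0>0$ such that no randomized algorithm running in time $O(2^{s_0N})$ finds, with
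probability at least $1/2$, the satisfying assignment of every uniquely satisfiable 3-CNF formula with
$N$ clauses.
\end{thm}

A \emph{projection game} is a bipartite multigraph with an alphabet $\Sigma_v$ at each vertex and a map
$\pi_e:\Sigma_u\to\Sigma_v$ for each edge $e=(u,v)$, where $u$ is the left endpoint. Its \emph{value}
is the largest fraction of edges with $\pi_e(a_u)=a_v$, over all labelings $a$.

\begin{thm}[Moshkovitz and Raz \cite{MR}]\label{t:MR}
For every fixed $\gamma>0$ there is a polynomial-time map from 3-CNF formulas with $N$ clauses to
projection games with $N^{1+o(1)}$ edges and alphabets of size bounded in terms of $\gamma$.
Satisfiable formulas give value $1$. Unsatisfiable formulas give value less than $\gamma$.
\end{thm}

\section{New Lower Bounds}\label{sec3}

Fix an integer $r\ge3$. From now on $c$ and $C$ denote positive constants that depend only on $r$ and
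may change from line to line.

\begin{thm}\label{t:noisy}
There is $\rho=\rho(r)$ with the following property. Fix $0<\eps\le1/6$. Consider the problem of
computing $\hat x$ with $\dist(\hat x,x)\le\frac12\norm{x}$ from a frame and a rational vector
$y=\alpha(x)+\nu$, $x\ne0$, under the promises
\begin{equation}\label{eq:promise}
m\le\rho n,\qquad \kappa_{r,1}\le\rho\,\eps^{-3},\qquad |\nu|_2\le\eps L_{r,2}\norm{x}^2 .
\end{equation}
\begin{enumerate}
\item If the problem can be solved in polynomial time, then $\mathrm{NP}=\mathrm{RP}$.
\item Under rETH it cannot be solved in time $2^{n^{1-\delta}}$, for any $\delta>0$.
\item It can be solved in time $2^{O(n\log n)}$, with $\dist(\hat x,x)\le3\eps\norm{x}$.
\end{enumerate}
In (2) and (3) an additional factor polynomial in the input length is allowed.
\end{thm}

The proof is given in section \ref{sec4}.

\begin{thm}\label{t:exact}
Assume rETH and put $\beta=2/(3r+3)$. There are $c_0>0$ and $\kappa_0$ such that the following holds
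for every fixed $\kappa\ge\kappa_0$. No algorithm with running time
\[
O\big((mn)^{c_0\kappa^{\beta}}\big)
\]
recovers every $x\in\{0,1\}^n$ from the exact data $\alpha(x)$, for all frames with
$\kappa_{r,2}\le\kappa$ whose entries are Gaussian integers of modulus at most $4$.
\end{thm}

The proof is given in section \ref{sec5}.

\begin{remark}\rm
By \eqref{eq:compare}, the frames in both theorems satisfy Assumption A. Those in Theorem \ref{t:exact}
also satisfy $B_0/A_0\le B_0/\sqrt{A_3}\le\kappa$, and $r=3$ gives $\beta=1/6$. In particular, rETH
excludes every running time of the form $g(B_0/\sqrt{A_3})\,(mn)^{O(1)}$, however fast the function $g$
grows.
\end{remark}

In the next statement an estimator reads the binary digits of each observation in order, at unit cost
per digit.

\begin{corollary}\label{c:crlb}
Assume rETH. For every $b\ge1$ there is $\kappa$ with the following property. In the white Gaussian
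noise model with $\sigma=2^{-n}$, no estimator running in time $O((mn)^b)$ has mean square error at
most $2^n\cdot\mathrm{CRLB}$ for all frames with $\kappa_{3,2}\le\kappa$ and all $x,z_0$ as in
\eqref{eq:crlb}.
\end{corollary}

\subsection{Frame vectors with known intensities}

A reduction must write down the intensities of a signal that it does not know. Our signals are divided
into blocks, and before rescaling each block contains a single entry $1$ and zeros elsewhere. We use
frame vectors whose intensity is the same on all consistent signals of this kind.

Let $\Omega,\Omega'$ be disjoint sets of coordinates and let $\pi:\Omega\to\Omega'$. Choose a uniformly
random subset $G\subset\Omega'$. The \emph{projection test} for $\pi$ is the random vector $f$ with
independent uniform signs on
\[
I_G=\pi^{-1}(G)\cup(\Omega'\setminus G)
\]
and zeros elsewhere. Exactly one of $s$ and $\pi(s)$ lies in $I_G$. Therefore
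\begin{equation}\label{eq:known}
|\ip{e_s+e_{\pi(s)}}{f}|=1\qquad(s\in\Omega),
\end{equation}
where $e_s$ denotes a coordinate vector. For a function $\mu$ on $\Omega$ put
$\pi_*\mu(t)=\sum_{\pi(s)=t}\mu(s)$.

\begin{lemma}\label{l:test}
Let $X$ be Hermitian, and let $\mu,\mu'$ be its diagonals on $\Omega,\Omega'$. Suppose the projection
test satisfies $\E\ip{Xf}{f}^2\le\eta^2$. Then $|\pi_*\mu-\mu'|_2\le2\eta$. Moreover, the principal
submatrices of $\re X$ on $\Omega$ and on $\Omega'$ have off-diagonal parts of Frobenius norm at most
$2\eta$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:test}]
Averaging over the signs gives
\[
\E\big[\ip{Xf}{f}^2\mid G\big]=\Big(\sum_{s\in I_G}X_{ss}\Big)^2
+2\sum_{s,s'\in I_G,\ s\ne s'}(\re X_{ss'})^2 .
\]
The variance of $\sum_{s\in I_G}X_{ss}$ is $\frac14|\pi_*\mu-\mu'|_2^2$. Two coordinates of the same
block both lie in $I_G$ with probability at least $1/4$. Both assertions follow.
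\end{proof}

\begin{lemma}\label{l:sparse}
Let $Z$ be a square matrix of rank at most $\ell$ whose off-diagonal part has Frobenius norm at most
$\eta$. Let $K$ index its $\ell$ diagonal entries of largest modulus, or all of them if there are
fewer. Then $\sum_{s\notin K}|Z_{ss}|\le\sqrt{2\ell}\,\eta$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:sparse}]
The diagonal part of $Z$ is within $\eta$ of a matrix of rank at most $\ell$. The Eckart--Young theorem
gives $\sum_{s\notin K}|Z_{ss}|^2\le\eta^2$. So the principal submatrix $Z'$ outside $K$ has
$\norm{Z'}_2\le\sqrt2\,\eta$ and rank at most $\ell$. Hence
$\sum_{s\notin K}|Z_{ss}|\le\norm{Z'}_1\le\sqrt{2\ell}\,\eta$.
\end{proof}

\section{Noisy Data and Bounded Redundancy}\label{sec4}

We start from two formulas, exactly one of which is satisfiable. This promise problem goes back to
Even, Selman and Yacobi \cite{ESY}. Most of the energy of the signal will lie in one of two
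coordinates, and that coordinate names the satisfiable formula. Projection tests control the
corresponding $2\times2$ block of every low-rank matrix. A faint random frame controls the other
entries, and its unknown intensities become the noise.

\subsection{A random frame}

The next lemma is a standard estimate; compare \cite{EM,CL}. We use the basic facts on subgaussian and
subexponential variables from \cite[Chapters 2 and 4]{Ver}.

\begin{lemma}\label{l:random}
There is an integer $\rho_0=\rho_0(r)$ with the following property. Let $g_1,\dots,g_{\rho_0n}\in\C^n$
have independent entries, uniform on $\{0,\pm1,\pm i\}$. With probability at least $0.95$,
\[
\sum_j|\ip{z}{g_j}|^2\le Cn\norm{z}^2,\qquad \sum_j|\ip{Xg_j}{g_j}|\ge cn\norm{X}_1
\]
for all $z\in\C^n$ and all Hermitian $X$ of rank at most $r$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:random}]
Put $m_0=\rho_0n$. The norm bound for matrices with independent, centered, bounded entries gives an
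upper frame bound $C_0m_0$, with $C_0$ absolute, except with probability $O(e^{-m_0})$.

Fix $X$ of rank at most $r$ with $\norm{X}_1=1$, and put $V=\ip{Xg_1}{g_1}$. The spectral decomposition
of $X$ shows that the subexponential norm of $V$ is bounded by an absolute constant. Also
\[
\operatorname{Var}V=\frac4{25}\sum_sX_{ss}^2+\frac{16}{25}\sum_{s\ne t}|X_{st}|^2\ge\frac4{25r}.
\]
Since $\E V^2\le(\E|V|)^{2/3}(\E V^4)^{1/3}$, we get $\E|V|\ge4c_1$ for some $c_1=c_1(r)>0$.
By Bernstein's inequality, $\sum_j|\ip{Xg_j}{g_j}|\ge2c_1m_0$ except with probability $2e^{-cm_0}$.

The set of such $X$ has a $(c_1/C_0)$-net in the nuclear norm with at most $e^{Cn}$ elements, obtained
by discretizing $r$ eigenvectors and eigenvalues. For large $\rho_0$, a union bound covers the net.
The upper frame bound makes the sum $C_0m_0$-Lipschitz in the nuclear norm. It is therefore at least
$c_1m_0$ on the whole set.
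\end{proof}

\subsection{Control of two coordinates}

Apply Theorem \ref{t:MR} with $\gamma=1/(4r)$ to the two formulas, and number the resulting games $1$
and $2$. Let game $b$ have value $1$, and let game $b'=3-b$ have value less than $1/(4r)$. The
construction of the frame will not use $b$.

Delete isolated vertices, and let $E$ be the larger of the two numbers of edges. By repeating all edges
of the smaller game equally often, we may assume that each game has between $E/2$ and $E$ edges.

Introduce a block of coordinates $\Omega_0=\{1,2\}$. For each vertex $v$ of either game introduce a
separate block $\Omega_v=\Sigma_v\cup\{\bot\}$. An edge $e=(u,v)$ of game $j$ defines two maps:
\begin{itemize}
\item the map $\Omega_u\to\Omega_v$ that extends $\pi_e$ by $\bot\mapsto\bot$;
\item the map $\Omega_v\to\Omega_0$ that sends $\Sigma_v$ to $j$ and $\bot$ to $3-j$.
\end{itemize}
Form a list $\Tc$ as follows. For each edge and each of its two maps, list all outcomes of the
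projection test, with one vector for each choice of $G$ and of signs on the two blocks. Then append $E$
copies of $e_1+ie_2$. The length of $\Tc$ and the number of coordinates are both at most $C_1E$, for an
integer $C_1=C_1(r)$. Add unused coordinates so that $n=C_1E$.

Let $\xi\in\{0,1\}^n$ select $b$ in $\Omega_0$, a satisfying labeling in game $b$, and $\bot$ at every
vertex of game $b'$. It vanishes on the unused coordinates. By \eqref{eq:known},
\begin{equation}\label{eq:ones}
|\ip{\xi}{f}|=1\qquad(f\in\Tc).
\end{equation}

\begin{lemma}\label{l:selector}
Let $Z$ be Hermitian of rank at most $r$, and let $Z_0$ be its principal submatrix on $\Omega_0$.
Put $\Delta^2=\sum_{f\in\Tc}\ip{Zf}{f}^2$. Then $\norm{Z_0}_2\le C\Delta/\sqrt n$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:selector}]
Put $\eta=2\Delta/\sqrt E$. Call an edge good if both of its tests have $\E\ip{Zf}{f}^2\le\eta^2$.
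At most $E/4$ edges fail to be good. So at least half of the edges of game $b'$ are good.

Let $\mu_v$ be the diagonal of $Z$ on $\Omega_v$, and let $K_v$ index its $2r$ entries of largest
modulus, as in Lemma \ref{l:sparse}. The matrix $\re Z$ has rank at most $2r$. By Lemmas \ref{l:test}
and \ref{l:sparse}, each endpoint $v$ of a good edge satisfies
\begin{equation}\label{eq:tail}
\sum_{s\in\Omega_v\setminus K_v}|\mu_v(s)|\le4\sqrt r\,\eta .
\end{equation}
Put $\eta'=(2+4\sqrt r)\eta$, and suppose that $|Z_{b'b'}|>(2r+1)\eta'$. For each right vertex $v$ of
game $b'$, let $t_v$ maximize $|\mu_v|$ on $\Sigma_v$.

Consider a good edge $e=(u,v)$ of that game. Its second test shows that $\sum_{t\in\Sigma_v}\mu_v(t)$
is within $2\eta$ of $Z_{b'b'}$. Together with \eqref{eq:tail} this gives
\[
|\mu_v(t_v)|\ge\frac{|Z_{b'b'}|-\eta'}{2r}>\eta' .
\]
Its first test then gives $|\sum_{\pi_e(s)=t_v}\mu_u(s)|>4\sqrt r\,\eta$. By \eqref{eq:tail}, some
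$s\in K_u$ has $\pi_e(s)=t_v$.

Label each right vertex $v$ by $t_v$, and each left vertex $u$ by a uniformly random element of $K_u$,
replacing $\bot$ by any label. Each good edge is satisfied with probability at least $1/(2r)$.
So game $b'$ has value at least $1/(4r)$, a contradiction. Thus $|Z_{b'b'}|\le C\eta$.

Each of $e_1+e_2$, $e_1-e_2$ and $e_1+ie_2$ occurs at least $E$ times in $\Tc$. Consequently
$Z_{11}+Z_{22}$, $\re Z_{12}$ and $\im Z_{12}$ also have modulus at most $C\eta$. Since $n=C_1E$, the
lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{t:noisy}}

\emph{The instance.} Put $w_0=\lceil\sqrt n\rceil$ and $w_v=\lceil\sqrt{\deg v}\rceil$. Let $D$ be the
diagonal matrix equal to $w_0$ on $\Omega_0$, to $w_v$ on $\Omega_v$, and to $1$ on the unused
coordinates. For an integer $q\ge3$, let $R$ be the diagonal matrix equal to $q^2$ on $\Omega_0$ and to
$1$ elsewhere. Draw vectors $g_j$ as in Lemma \ref{l:random}. The frame is
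\[
\{R^{-1}D^{-1}f: f\in\Tc\}\ \cup\ \Big\{\frac{R^{-1}g_j}{qw_0}: j\le\rho_0n\Big\},
\]
so $m\le(\rho_0+1)n$. Let $y$ equal $1$ on the first family and $0$ on the second. The signal is
$x=RD\xi$.

\emph{The noise.} By \eqref{eq:ones}, $\nu=y-\alpha(x)$ vanishes on the first family. We have
$\sum_vw_v^2\le4\sum_v\deg v\le16E\le16w_0^2$, and hence $\norm{D\xi}^2\le17w_0^2$. Therefore
\[
\E|\nu|_2^2=(qw_0)^{-4}\sum_j\E|\ip{D\xi}{g_j}|^4\le Cnq^{-4}.
\]
With probability at least $0.9$, the conclusion of Lemma \ref{l:random} holds and
\begin{equation}\label{eq:noise}
|\nu|_2\le C\sqrt n\,q^{-2}.
\end{equation}
We work on this event.

\emph{The condition number.} Each $f\in\Tc$ has entries of modulus at most $1$, supported on at most
two blocks of bounded size. The block $\Omega_v$ is used by at most $Cw_v^2$ of these vectors, and
$\Omega_0$ by at most $w_0^2$. Hence $\sum_{f\in\Tc}|\ip{z}{D^{-1}f}|^2\le C\norm{z}^2$.
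Since $R^{-1}$ is a contraction, Lemma \ref{l:random} now gives $U_1\le C$.

Let $X$ be Hermitian of rank at most $r$. Put $X'=R^{-1}XR^{-1}$ and $Z=D^{-1}X'D^{-1}$. The entries
of $\Ac(X)$ are the numbers $\ip{Zf}{f}$ and $(qw_0)^{-2}\ip{X'g_j}{g_j}$. Thus
\begin{equation}\label{eq:l1}
|\Ac(X)|_1\ge cq^{-2}\norm{X'}_1\ge cq^{-6}\norm{X}_1 ,
\end{equation}
and $\kappa_{r,1}\le Cq^6$.

\emph{The Euclidean lower bound.} The first inequality in \eqref{eq:l1} gives
$\norm{X'}_2\le Cq^2\sqrt n\,|\Ac(X)|_2$. The principal submatrix of $X$ on $\Omega_0$ is
$q^4w_0^2Z_0$. Every other entry of $X$ is the corresponding entry of $X'$ multiplied by $1$ or $q^2$.
By Lemma \ref{l:selector},
\[
\norm{X}_1\le\sqrt r\,\big(q^4w_0^2\norm{Z_0}_2+q^2\norm{X'}_2\big)\le Cq^4\sqrt n\,|\Ac(X)|_2 .
\]
Since $\norm{x}^2\ge q^4n$, we obtain $L_{r,2}\norm{x}^2\ge c\sqrt n$. By \eqref{eq:noise},
$|\nu|_2\le Cq^{-2}L_{r,2}\norm{x}^2$. So \eqref{eq:promise} holds with
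$q=\lceil C\eps^{-1/2}\rceil$ and a suitable $\rho(r)$.

\emph{Decoding.} We have $x_b=q^2w_0$, $x_{b'}=0$ and $\norm{x}^2\le(q^4+16)w_0^2<2x_b^2$.
If $|\hat x_b|\le|\hat x_{b'}|$, then
\[
\dist(\hat x,x)^2\ge(x_b-|\hat x_b|)^2+|\hat x_b|^2\ge x_b^2/2>\norm{x}^2/4 .
\]
A successful reconstruction therefore identifies $b$. This happens with probability at least
$0.9\cdot\frac23=0.6$, and majority voting over independent repetitions makes the error probability
exponentially small.

\emph{Proof of (1) and (2).} Given a satisfiable formula with $N$ clauses, substitute the two values of
its first variable. Apply the procedure above to the two resulting formulas, and keep the one it names.
If exactly one is satisfiable, we keep that one with high probability. If both are satisfiable, any
answer will do. Continue through all variables and check the final assignment.

This finds a satisfying assignment with polynomially many calls, each in dimension $n\le N^{1+o(1)}$.
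It never accepts an unsatisfiable formula. A polynomial-time solver thus places 3SAT in RP. A solver
with time $2^{n^{1-\delta}}$ gives total time $2^{o(N)}$, contrary to Theorem \ref{t:unique}.

\emph{Proof of (3).} Consider any input satisfying \eqref{eq:promise}, and put
$t=\sum_j\norm{f_j}^2$. Then $U_1\le t\le nU_1$, and
\[
\frac{U_1}{\kappa_{r,1}\sqrt m}\le L_{r,2}\le U_2\le U_1,\qquad
\tfrac12L_{r,2}\norm{x}^2\le|y|_2\le2U_2\norm{x}^2 .
\]
So $|y|_2/t$ determines $\norm{x}^2$ up to a factor $n^{O(1)}$, and $\kappa_{r,2}\le n^{O(1)}$.
We can therefore build a grid, with $n^{O(1)}$ values in each of the $2n$ real coordinates, that
contains a point $z$ with $|\alpha(z)-\alpha(x)|_2\le\eps L_{r,2}\norm{x}^2$. Let $\hat x$ minimize
$|y-\alpha(\cdot)|_2$ on the grid. Then $|\alpha(\hat x)-\alpha(x)|_2\le3\eps L_{r,2}\norm{x}^2$, and
\eqref{eq:dist} gives $\dist(\hat x,x)\le3\eps\norm{x}$. \hfill$\Box$

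\begin{remark}\rm
Take $\eps<1/24$ and $0\le\lambda\le\eps A_3\norm{x}^2$. On the instances above, the right side of
\eqref{eq:balan} is less than $\norm{x}^2/4$. Any pair $(u,v)$ with
$J(u,v,\lambda,\mu)\le J(x,x,\lambda,\mu)$ then reveals $b$ through the first two diagonal entries of
$uv^*+vu^*$. So the lower bounds (1) and (2) also apply to finding such a pair, by IRLS or by any other
method.
\end{remark}

\section{Exact Data and the Euclidean Condition Number}\label{sec5}

With exact data we cannot add a frame whose intensities are unknown. The whole matrix must be
controlled by vectors with known intensities, and with constants that do not depend on the sizes of the
blocks. We use moment matrices, as in \cite{KS,GRT}. Lemma \ref{l:diag} below is a quantitative
argument in the spirit of the flat extension theorem of Curto and Fialkow \cite{CF}.

\subsection{The tests}

Consider $k\ge2$ variables with finite alphabets $\Sigma_1,\dots,\Sigma_k$ and arbitrary constraints on
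pairs of variables. Assume that exactly one assignment $a$ satisfies all constraints. The frame will be
constructed without knowledge of $a$.

Put $d=r+1$. For each $S\subset\{1,\dots,k\}$ with $|S|\le d$, let $\Omega_S$ be the set of assignments
on $S$ that satisfy all constraints inside $S$. In particular, $\Omega_\emptyset$ has one element.
The coordinates of $\C^n$ are indexed by the disjoint union of these blocks. We write $z_S$ and
$X_{S,T}$ for the blocks of a vector and of a matrix. The signal is
\[
x=\sum_{|S|\le d}e_{a|_S}.
\]
We use the following random vectors $f$, called tests. All the sets $S,T,S',T'$ have size at most $d$.

\smallskip
(P) For each $T\subsetneq S$, take twice the projection test for the restriction map
$\Omega_S\to\Om_T$.

\smallskip
(I) For each pair $S,T$, take $f=(1+i)(p+ip')$. Here $p$ and $p'$ are independent uniform sign vectors
supported on $\Omega_S$ and $\Omega_T$.

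\smallskip
(U) For each quadruple $S,T,S',T'$ with $S\cup T=S'\cup T'=:W$, choose independent uniform sign
functions $\gamma_j,\zeta_j,\zeta'_j$ on $\Sigma_j$, for $j\in W$. Define vectors supported on
$\Omega_S$ and $\Omega_T$ by
\[
p_1(s)=\prod_{j\in S\cap T}\zeta_j(s_j)\prod_{j\in S\setminus T}\gamma_j(s_j),\qquad
p_2(t)=\prod_{j\in S\cap T}\zeta_j(t_j)\prod_{j\in T}\gamma_j(t_j).
\]
Define $p_3,p_4$ in the same way from $S',T'$, using $\zeta'$ and the same $\gamma$. With two further
independent signs $\omega,\omega'$, take
\[
f=p_1+\omega p_2+\omega'(p_3-\omega p_4).
\]

Every outcome of every test satisfies
\begin{equation}\label{eq:four}
|\ip{x}{f}|^2=4 .
\end{equation}
This is clear for (P) and (I). For (U), put $g=\prod_{j\in W}\gamma_j(a_j)$. Then
$\ip{x}{p_2}=g\ip{x}{p_1}$ and $\ip{x}{p_4}=g\ip{x}{p_3}$, so
$\ip{x}{f}=\pm(1+\omega g)\pm(1-\omega g)=\pm2$.

There are at most $Ck^d$ blocks, and each takes part in at most $Ck^d$ tests. Indeed, once $S$ and $T$
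are chosen in (U), only boundedly many pairs $S',T'$ remain. Define
\[
Q(X)=\sum_{\text{tests}}\E\ip{Xf}{f}^2 .
\]

\subsection{Stability of the tests}

\begin{lemma}\label{l:upper}
For all $z\in\C^n$, $Q(zz^*)\le Ck^d\norm{z}^4$.
\end{lemma}

\begin{lemma}\label{l:diag}
If $X$ is Hermitian of rank at most $r$, then $\norm{X_{S,S}}_2\le C\sqrt{Q(X)}$ for every $S$.
\end{lemma}

\begin{lemma}\label{l:off}
If $X$ is Hermitian of rank at most $r$, then $\norm{X_{S,T}}_2\le C\sqrt{Q(X)}$ for all $S,T$.
Consequently $Q(X)\ge c_2k^{-2d}\norm{X}_1^2$ for some $c_2=c_2(r)>0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:upper}]
Each test is a combination, with bounded coefficients, of at most four random vectors $p$. Each $p$ is
supported on one block $\Omega_S$. After conditioning on $G$ in case (P), the nonzero entries of $p$
are distinct multilinear monomials of degree at most $2d$ in independent signs. Hence
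$\E|\ip{z}{p}|^2\le\norm{z_S}^2$.

Bonami's inequality \cite[Chapter 9]{OD} states that $\E h^4\le9^{\ell}(\E h^2)^2$ for a real polynomial
$h$ of degree $\ell$ in independent signs. Applied to real and imaginary parts, it gives
$\E|\ip{z}{p}|^4\le C\norm{z_S}^4$. Summing over the tests, we get
$Q(zz^*)\le Ck^d\sum_S\norm{z_S}^4\le Ck^d\norm{z}^4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:diag}]
Put $\eta=\sqrt{Q(X)}$. In test (I), the part of $\ip{Xf}{f}$ that is odd in $p'$ equals
$-4p^{\mathsf T}(\im X)p'$. Therefore
\begin{equation}\label{eq:imag}
\norm{\im X_{S,T}}_2\le\eta\qquad\text{for all }S,T .
\end{equation}
The same test with $S=T=\emptyset$ gives $|X_{\emptyset,\emptyset}|\le\eta$. By Lemma \ref{l:test} and
\eqref{eq:imag}, the off-diagonal part of each $X_{S,S}$ has Frobenius norm at most $C\eta$.

Let $\mu_S$ be the diagonal of $X_{S,S}$ with all but its $r$ entries of largest modulus replaced by
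zero. By Lemma \ref{l:sparse}, the discarded entries have $\ell^1$ norm at most $C\eta$. Using Lemma
\ref{l:test} again, we find $\eta'\le C\eta$ such that
\begin{equation}\label{eq:marg}
|\mu_\emptyset|\le\eta',\qquad
\Big|\mu_T(t)-\sum_{s\in\Omega_S:\ s|_T=t}\mu_S(s)\Big|\le\eta'\quad(T\subset S,\ t\in\Omega_T).
\end{equation}
Call $|\mu_S(s)|$ the weight of $s$, and let $\Theta$ be the largest weight. It remains to show that
$\Theta\le C\eta'$. We may assume $\Theta>0$. Since $\mu_S$ has at most $r$ nonzero entries,
\eqref{eq:marg} has the following consequence.
\begin{quote}
$(*)$ If $T\subset S$ and $t\in\Omega_T$ has weight greater than $\theta\ge2\eta'$, then $t$ has an
extension in $\Omega_S$ of weight greater than $\theta/(2r)$.
\end{quote}

For $0<\theta<\Theta$, let $\ell(\theta)\in\{1,\dots,r\}$ be the largest number of assignments of weight
greater than $\theta$ in a single block. Put $\Lambda=8r^2$, and consider the $r+1$ thresholds
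$\Theta/(2\Lambda^j)$, $0\le j\le r$. The function $\ell$ is monotone, so it agrees at two consecutive
thresholds. Thus there is $\theta\ge\Theta/(2\Lambda^r)$ with
$\ell(\theta)=\ell(\theta/\Lambda)=:\ell$. We claim that $\theta\le8r\eta'$, which will prove the lemma.
Suppose instead that $\theta>8r\eta'$.

Choose a block $\Omega_S$ with $\ell$ assignments of weight greater than $\theta$. Its other assignments
have weight at most $\theta/\Lambda$. Any $\ell$ distinct assignments are separated by at most $\ell-1$
variables. So there is $T\subset S$, $|T|\le\ell-1$, on which these assignments have distinct
restrictions $t_1,\dots,t_\ell$. By \eqref{eq:marg}, each $t_h$ has weight greater than
\[
\theta-r\theta/\Lambda-\eta'\ge\theta/2>\eta' .
\]
In particular $T\ne\emptyset$, and so $\ell\ge2$.

Let $V\supset T$ with $|V|\le d$. By $(*)$, each $t_h$ has an extension $u_h(V)\in\Omega_V$ of weight
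greater than $\theta/(4r)$. These $\ell$ extensions are distinct. They are therefore the only elements
of $\Omega_V$ with weight greater than $\theta/\Lambda$.

If $T\subset V'\subset V$, then by $(*)$ the assignment $u_h(V')$ has an extension to $V$ of weight
greater than $\theta/(8r^2)=\theta/\Lambda$. That extension must be $u_h(V)$. Thus the assignments
$u_h(V)$ are compatible under restriction.

Define a full assignment $a^h$ by giving variable $j$ its value in $u_h(T\cup\{j\})$. For any $j,j'$ we
have $|T\cup\{j,j'\}|\le r+1=d$, and $a^h$ agrees on $\{j,j'\}$ with $u_h(T\cup\{j,j'\})$. So $a^h$
satisfies every constraint. But $a^1$ and $a^2$ differ on $T$, which contradicts uniqueness.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:off}]
Put $\eta=\sqrt{Q(X)}$ and $Y=\re X$. In test (U), the average of $\omega\ip{Xf}{f}$ over
$\omega,\omega'$ is $2(p_1^{\mathsf T}Yp_2-p_3^{\mathsf T}Yp_4)$. Hence
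\[
\E(p_1^{\mathsf T}Yp_2-p_3^{\mathsf T}Yp_4)^2\le\eta^2/4 .
\]
For $s\in\Omega_S$ and $t\in\Omega_T$, let $w$ be the assignment equal to $t$ on $T$ and to $s$ on
$S\setminus T$. Then
\[
p_1(s)p_2(t)=\prod_{j\in W}\gamma_j(w_j)\prod_{j\in S\cap T}\zeta_j(s_j)\zeta_j(t_j).
\]
The first product determines $w$. Given $t_j$, the monomial $\zeta_j(s_j)\zeta_j(t_j)$ determines $s_j$.
So distinct pairs $(s,t)$ give distinct monomials, and these are orthonormal. It follows that
$\E(p_1^{\mathsf T}Yp_2)^2=\norm{Y_{S,T}}_2^2$, and likewise for $p_3,p_4$. The triangle inequality in
$L^2$ and \eqref{eq:imag} now give
\begin{equation}\label{eq:union}
\big|\,\norm{X_{S,T}}_2-\norm{X_{S',T'}}_2\big|\le3\eta\qquad\text{whenever }S\cup T=S'\cup T' .
\end{equation}

Let $H_j$ be the maximum of $\norm{X_{S,T}}_2$ over all pairs with $|S\cup T|\le j$. If $|W|\le d$, we
may take $S'=T'=W$ in \eqref{eq:union}. Lemma \ref{l:diag} then gives $H_d\le C\eta$.

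Now let $d<|W|=j\le2d$. Choose distinct subsets $V_0,\dots,V_r$ of $W$, each of size $d$. This is
possible because $\binom jd\ge d+1$. Consider the submatrix
\[
\big(X_{V_h,\,W\setminus V_{h'}}\big)_{0\le h,h'\le r}
\]
of $X$. It has rank at most $r$. For $h\ne h'$ the set $V_h\cup(W\setminus V_{h'})$ is a proper subset
of $W$. So the block diagonal part of this submatrix is within Frobenius distance $(r+1)H_{j-1}$ of a
matrix of rank at most $r$.

The singular values of a block diagonal matrix are those of its blocks, and the $r$ largest of them come
from at most $r$ of the $r+1$ blocks. By the Eckart--Young theorem, some $h$ satisfies
$\norm{X_{V_h,W\setminus V_h}}_2\le(r+1)H_{j-1}$. With \eqref{eq:union} this gives
$H_j\le(r+1)H_{j-1}+3\eta$. By induction, $H_{2d}\le C\eta$.

Finally, there are at most $Ck^{2d}$ pairs of blocks, so
$\norm{X}_1^2\le r\norm{X}_2^2\le Ck^{2d}\eta^2$.
\end{proof}

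\subsection{Proof of Theorem \ref{t:exact} and its Corollary \ref{c:crlb}}

\begin{proof}[Proof of Theorem \ref{t:exact}]
Form a frame by drawing $M$ independent copies of each test. Its entries are Gaussian integers of
modulus at most $4$. By \eqref{eq:four}, $\alpha(x)=(4,\dots,4)$.

Regard $\hat Q(X)=M^{-1}|\Ac(X)|_2^2$ as a quadratic form on the Euclidean space of Hermitian matrices.
Its mean is $Q$. Each form $X\mapsto\ip{Xf}{f}^2$ has Hilbert--Schmidt norm $\norm{f}^4\le(16n)^2$.
By independence,
\[
\E\norm{\hat Q-Q}_{\rm HS}^2\le Ck^{2d}n^4/M .
\]
Take $M=C_2k^{6d}n^4$ with a large integer $C_2=C_2(r)$. With probability at least $0.9$,
\[
|\hat Q(X)-Q(X)|\le\tfrac12c_2k^{-2d}\norm{X}_2^2\qquad\text{for all Hermitian }X .
\]
On this event, Lemmas \ref{l:upper} and \ref{l:off} give
\begin{equation}\label{eq:final}
U_2^2\le CMk^d,\qquad L_{r,2}^2\ge\tfrac12c_2Mk^{-2d}\ge1,\qquad \kappa_{r,2}\le C_3k^{3d/2},
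\end{equation}
where $C_3=C_3(r)$. The last bound does not depend on the alphabets.

Given a large $\kappa$, put $k=\lfloor(\kappa/C_3)^{\beta}\rfloor$. Since $\beta=2/(3d)$, we have
$C_3k^{3d/2}\le\kappa$ and $k\ge c\kappa^\beta$. Take a uniquely satisfiable 3-CNF formula with $N$
clauses, and divide the clauses into $k$ groups of size at most $\lceil N/k\rceil$. Let $\Sigma_j$ be
the set of assignments to the Boolean variables of group $j$ that satisfy its clauses. Require each
pair of groups to agree on their common variables. This system has exactly one solution, and
$|\Sigma_j|\le8^{\lceil N/k\rceil}$.

For fixed $k$ we get $n=O(2^{3dN/k})$ and $mn=O(2^{15dN/k})$. The frame can be built in time
$O(2^{CN/k})$. An algorithm as in the theorem recovers $x$, and hence the satisfying assignment, with
probability at least $0.6$. The total time is
\[
O\big(2^{CN/k}+2^{15dc_0\kappa^\beta N/k}\big).
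\]
For small $c_0$ and large $\kappa_0$, this contradicts Theorem \ref{t:unique}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:crlb}]
Use the same instances with $r=3$, and let $z_0$ be the coordinate vector of $\Omega_\emptyset$.
Then $\ip{x}{z_0}=1$. By \eqref{eq:compare}, \eqref{eq:crlb} and \eqref{eq:final},
$\mathrm{CRLB}\le n4^{-n}/2$. An estimator as in the statement has $\norm{\hat x-x}<1/2$ except with
probability $2n2^{-n}$. Rounding then recovers $x$.

The observations are independent normal variables of mean $4$ and variance $4^{-n}$. All the digits
that the estimator can read can therefore be sampled without knowledge of $x$, up to total variation
distance $0.01$, in time $(mn)^{O(b)}$. For sufficiently large $\kappa$, the preceding proof again
contradicts Theorem \ref{t:unique}.
\end{proof}

\section{Conclusions}\label{sec6}

Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm attains the error bound
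$|\nu|_2/\sqrt{A_3}$ up to a universal constant factor. For each such factor, a bounded redundancy and a
bounded $\ell^1$ condition number already suffice for hardness. Under rETH, exact data do not permit a
polynomial running time of fixed degree, even with a prefactor that depends arbitrarily on the
Euclidean condition number. Strengthening Assumption A to any other fixed rank changes neither
conclusion.

Two questions remain open. The noise in Theorem \ref{t:noisy} is adversarial, and we have not proved the
nearly exponential bound for Gaussian noise. Theorem \ref{t:exact} allows a polynomial running time for
each fixed $\kappa$. We do not know whether time $(mn)^{g(\kappa)}$ is attainable for exact data, for
some function $g$.

\end{document}
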